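# On the Optimal Sets of Packing and Covering Programs in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study countable packing and covering linear programs with positive costs and right-hand sides and finitely many non-zero entries in each row and column, where optimality is defined by complementary slackness. The optimal solutions need not form a convex set, and we determine which topological spaces they can form. The primal, dual and primal/dual optimal sets are always cell-like, and in particular connected. Conversely, every cell-like compact metric space, including the pseudo-arc, is homeomorphic to all three optimal sets of a single program. It is also homeomorphic to the set of optimal fractional covers of an unweighted 3-uniform hypergraph of bounded degree, whereas for a locally finite graph this set is star-shaped. For infinite-horizon models with bounded coupling between past and future, we rule out non-trivial indecomposable optimal sets.

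## 1 Introduction

The optimal solutions of a finite linear program (LP) form a convex set, and any optimal dual solution certifies all of them. In an infinite packing or covering LP the objective value is often infinite, so optimality has to be defined differently. Following the practice of infinite matching theory, Rademacher, Toriello and Vielma [14] call a solution optimal when it satisfies complementary slackness with some feasible dual solution. They prove that such solutions exist when the rows and columns of the constraint matrix have finite support.

Their Example 7, on a one-way infinite path, has two optimal matchings, one of which leaves the first vertex exposed. The cover formed by the odd vertices is complementary to only one of them. Optimal solutions are therefore not interchangeable, and the usual proof of convexity breaks down. We ask what is left of convexity: *which spaces occur as the set of optimal solutions?*

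We give a complete answer for countable, row- and column-finite programs with positive costs and right-hand sides. The spaces that occur are exactly the *cell-like* compact metric spaces (Theorems 9 and 17). Thus the optimal set is connected, and it is never a circle or a sphere. On the other hand, a program can have uncountably many optimal solutions, no two of which are joined by a path of optimal solutions.

We then locate the source of this behavior. It does not require large or irrational data, since every cell-like space occurs as the primal optimal set of an unweighted 3-uniform hypergraph with degrees at most 300 (Theorem 20). Edge size three is best possible, because for locally finite graphs the primal optimal set is star-shaped (Theorem 18). Finally, indecomposable optimal sets such as the pseudo-arc require unbounded coupling between finite parts of the program and the remainder (Theorem 21).

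Section 2 contains definitions and related work. Section 3 proves that optimal sets are cell-like, and Section 4 proves the converse. Section 5 treats graphs and hypergraphs, and Section 6 treats planning problems.

## 2 Definitions and Previous Work

Products carry the product topology, $Q:=[0,1]^{\mathbb N}$ is the Hilbert cube, and $[t]_+:=\max\{0,t\}$. A *compact polyhedron* is a finite union of polytopes in a Euclidean space. A *continuum* is a non-empty compact connected metric space; it is *indecomposable* if it is not the union of two proper subcontinua. The *inverse limit* of maps $f_n:X_{n+1}\to X_n$ is the space of sequences $(w^n)$ with $w^n=f_n(w^{n+1})$ for all $n$. We use two classical results.

**Theorem 1** (Smale [16], combined with Whitehead's theorem). *A continuous surjection between compact polyhedra whose point preimages are convex is a homotopy equivalence.*

**Theorem 2** (Borsuk [5]). *Let $K\subseteq Q$ be closed and $U\subseteq Q$ be open. A continuous map $K\to U$ that is homotopic in $U$ to a constant extends to a continuous map $Q\to U$.*

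**Definition 3.** A non-empty compact set $K\subseteq Q$ is *cell-like* if, for every neighborhood $U$ of $K$, the inclusion $K\to U$ is homotopic to a constant.

This property does not depend on the embedding in $Q$, so it applies to any compact metric space [10]. Cell-like spaces are connected and have the Čech cohomology of a point. A decreasing intersection of compact contractible subsets of $Q$ is cell-like, since each of its neighborhoods contains one of them. An example is the pseudo-arc, an indecomposable continuum that contains no arc [12].

**Definition 4** (CS Optimality [14]). Let $I,J$ be disjoint sets, $A\in\mathbb R_+^{I\times J}$, $b\in\mathbb R_+^I$ and $c\in\mathbb R_+^J$. The associated *packing-covering pair* is

$$(P)\quad \inf\{c^\top x: Ax\ge b,\ x\ge0\},\qquad (D)\quad\sup\{b^\top y: A^\top y\le c,\ y\ge 0\}.$$

For $z=(x,y)$ we denote the slacks by

$$F_j(z):=c_j-\sum_{i}a_{ij}y_i\quad(j\in J),\qquad F_i(z):=\sum_j a_{ij}x_j-b_i\quad(i\in I).\tag{1}$$

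The pair $z$ is *CS optimal* if $z_k\ge0$, $F_k(z)\ge0$ and $z_kF_k(z)=0$ for all $k\in I\cup J$. We then call $x$ and $y$ *partners*, and say that each is CS optimal. We write $S$ for the set of CS optimal pairs, and $S_P$, $S_D$ for its projections on $x$ and $y$.

We call $\sum_i a_{ij}y_i$ the *load* on column $j$. Unless stated otherwise, packing-covering pairs satisfy the following.

**Assumption 1.** The sets $I,J$ are countable, $b$ and $c$ are strictly positive, and each row and column of $A$ has finite, non-empty support.

Earlier work on CS optimality concentrates on existence and strong duality. Existence was proved for locally finite hypergraphs with finite edges in [1], for certain countable LPs in [15], and for packing-covering pairs in [14]. It can fail for 3-uniform hypergraphs with infinite degrees [8]. We know of no previous description of the topology of $S$, $S_P$ or $S_D$.

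Cell-like solution sets go back to Aronszajn's theorem on differential equations [2]; see also [9]. In economics, inverse limits describe the equilibria of models with backward dynamics [11], and heavily discounted concave programs can have arbitrary smooth policy functions [4]. The latter result concerns the dynamics of a unique optimal path, while ours concerns the set of optimal solutions of one LP.

Our proofs adapt several known devices. These are the approximation of inverse limits [6], the use of geometric weights to make an optimization problem evaluate a circuit (e.g. [7]), and the folding constructions of [3, 18]. For graphs we use the bipartite double [13] and lattices of minimizers [17], in the manner of the extremal ground states of a ferromagnet.

## 3 Structure of the Optimal Sets

We first record that $S_P$ can be described without the dual.

**Lemma 5.** *A feasible $x$ is in $S_P$ if and only if $\sum_jc_j(x'_j-x_j)\ge0$ for every feasible $x'$ that differs from $x$ in finitely many coordinates.*

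*Proof.* If $y$ is a partner of $x$, then

$$\sum_jc_j(x'_j-x_j)\ge\sum_j(A^\top y)_j(x'_j-x_j)=\sum_iy_i\big((Ax')_i-b_i\big)\ge0,$$

and each sum has finitely many non-zero terms. Conversely, for finite $U\subseteq J$, the point $x$ solves the finite LP obtained by freezing the coordinates outside $U$. Finite duality gives $y^U\ge0$, supported on tight rows that meet $U$, which satisfies dual feasibility and complementary slackness for the columns in $U$. Each coordinate of $y^U$ is bounded independently of $U$. By column finiteness, any limit point of $y^U$ as $U$ increases to $J$ is a partner of $x$. □

**Example 6.** Consider fractional vertex covers of the path on $\mathbb Z$, with $b=c=\mathbf 1$. The cover $\{\dots,-3,-1,0,2,4,\dots\}$ is CS optimal: match each of its vertices away from the edge $\{-1,0\}$. So is its translate by $1$. Their average equals $1$ at vertex $0$ and $1/2$ elsewhere, and can be improved at $0$. Hence $S_P$ is not convex.

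It is convenient to allow arbitrary signs and to bound all variables.

**Definition 7** (Saddle System). A *saddle system* consists of countable sets $I,J$, a real matrix $A$ with finitely supported rows and columns, real vectors $b,c$, and a product $B=\prod_{k\in I\cup J}B_k$ of non-degenerate compact intervals. With $F$ as in (1), a point $z\in B$ is *stationary at $k$* if $z_k$ minimizes $t\mapsto tF_k(z)$ over $B_k$. A *solution* is a point that is stationary at every $k$.

For a packing-covering pair, let $g_j:=\max_{i:a_{ij}>0}b_i/a_{ij}$ and $h_i:=\min_{j:a_{ij}>0}c_j/a_{ij}$.

**Lemma 8.** *The set $S$ is the solution set of the saddle system with data $A,b,c$ and intervals $B_j=[0,2g_j]$, $B_i=[0,2h_i]$.*

*Proof.* Let $z\in S$. Dual feasibility gives $y_i\le h_i$. If $x_j>0$, then column $j$ has positive load and so meets a tight row, which gives $x_j\le g_j$. Thus $z\in B$, and $z$ is clearly a solution.

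Conversely, let $z$ be a solution. If $F_j(z)<0$, then $x_j=2g_j$. Every row meeting $j$ then has positive slack and multiplier zero, so $F_j(z)=c_j>0$, a contradiction. If $F_i(z)<0$, then $y_i=2h_i$, which makes some $F_j(z)$ negative. Hence $F(z)\ge0$, and stationarity gives $z_kF_k(z)=0$. □

For finite $W\subseteq I\cup J$, let $Z(W)$ be the compact set of points of $B$ that are stationary at every $k\in W$. Once the coordinates outside $W$ are fixed, these conditions describe the saddle points of a biaffine function on a product of two finite-dimensional boxes. By the minimax theorem,

$$\text{the points of } Z(W)\text{ with prescribed coordinates outside } W\text{ form a non-empty convex set.}\tag{2}$$

**Theorem 9.** *Under Assumption 1, the sets $S$, $S_P$ and $S_D$ are cell-like.*

*Proof.* Fix a finite $W$, and let $W'$ consist of $W$ and the indices of all variables that appear in some $F_k$ with $k\in W$. Then $W'$ is finite and $Z(W)=Y\times\prod_{k\notin W'}B_k$ for some $Y\subseteq\mathbb R^{W'}$. Stationarity at $k$ means that one of the following holds:

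$$F_k=0,\qquad z_k=\min B_k\text{ and }F_k\ge0,\qquad z_k=\max B_k\text{ and }F_k\le0.$$

So $Y$ is a compact polyhedron. By (2), it projects onto the box $\prod_{k\in W'\setminus W}B_k$ with convex preimages. By Theorem 1, $Y$ is contractible, and hence so is $Z(W)$.

Now fix $x$. Stationarity at a column is then a linear equation or inequality in $y$, and stationarity at a row $i$ confines $y_i$ to an interval. Thus the projection of $Y$ on its $x$-coordinates also has convex preimages, and its image is a contractible compact polyhedron. The same argument applies to the $y$-coordinates.

Take finite sets $W_n$ increasing to $I\cup J$. By Lemma 8, $S=\bigcap_nZ(W_n)$. By compactness, $S_P$ and $S_D$ are the intersections of the corresponding projections. All three sets are therefore decreasing intersections of compact contractible sets. □

In particular, the optimal values of any one variable form an interval, and an isolated optimal solution is the only optimal solution.

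The next lemma produces examples. Suppose $J$ is ordered as a sequence, and say that each row is *owned* by the first column in its support. For $k<j$, define the *demand* of $k$ on $j$ as $c_k\sup_i a_{ij}/a_{ik}$, where $i$ ranges over the rows owned by $k$ and $\sup\varnothing=0$.

**Lemma 10.** *Suppose each $c_j$ exceeds the total demand on $j$. Then a feasible $x$ is CS optimal if and only if every $j$ with $x_j>0$ owns a tight row. This holds even if columns have infinite support.*

*Proof.* If the dual constraints of the columns before $j$ hold, the rows they own put a load less than $c_j$ on $j$. So in a CS optimal pair with $x_j>0$, some row owned by $j$ has a positive multiplier and is tight.

Conversely, construct $y$ column by column. If $x_j>0$, give one tight row owned by $j$ the multiplier that raises the load on $j$ to $c_j$. Give all other rows owned by $j$ multiplier zero. Later steps do not change the load on $j$, so $y$ is a partner of $x$. □

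**Example 11.** Consider

$$\inf\sum_{t\ge1}6^t(p_t+3q_t)\quad\text{s.t.}\quad q_t+p_{t+1}\ge1,\quad p_t+2p_{t+1}\ge1,\quad p_t+2q_t\ge1,\quad p,q\ge0.$$

Lemma 10 applies in the order $p_1,q_1,p_2,\dots$. It shows that $S_P$ consists of the $[0,1]$-valued sequences with $q_t=1-p_{t+1}$ and $p_t=|1-2p_{t+1}|$. This is the inverse limit of the tent map, Knaster's bucket handle, which is indecomposable and not path connected [12].

**Example 12.** Connectedness can fail without column finiteness. Take variables $u_k$ of cost $3^k$ for $k\ge0$, with rows

$$u_k+u_{k+1}\ge1\quad(k\ge1),\qquad u_0+u_1+u_2+u_l/n\ge2\quad(l\in\{1,2\},\ n\ge1).$$

By Lemma 10, a CS optimal solution has $u_k+u_{k+1}=1$ for $k\ge1$. Feasibility then forces $u_0\ge1$, and $u_0$ owns a tight row exactly when $u_0=1$ and $u_1u_2=0$. So $S_P$ has two points.

We close the section with a measure of the failure of interchangeability. In a saddle system, define

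$$\gamma_k(z,z'):=(z'_k-z_k)F_k(z)+(z_k-z'_k)F_k(z').$$

Both terms are non-negative when $z$ and $z'$ are stationary at $k$. Let $\delta W$ be the set of pairs $(i,j)\in I\times J$ with exactly one member in $W$.

**Lemma 13.** *For finite $W$ and $z,z'\in B$,*

$$\sum_{k\in W}\gamma_k(z,z')\le\sum_{(i,j)\in\delta W}|a_{ij}|\,|x_j-x'_j|\,|y_i-y'_i|.$$

*Proof.* The term $a_{ij}(x_j-x'_j)(y_i-y'_i)$ appears in $\gamma_j$ with a plus sign and in $\gamma_i$ with a minus sign, and there are no other terms. □

## 4 Realizing Cell-Like Spaces

We now prove the converse of Theorem 9. Call a family of continuous functions from finite-dimensional unit cubes to $[0,1]$ *dense* if it uniformly approximates every such function. The first lemma is a version of standard facts on inverse limits [6, 9].

**Lemma 14.** *Let $K$ be cell-like and $\mathcal F$ be dense. Then $K$ is homeomorphic to the inverse limit of maps $f_n:[0,1]^{d_{n+1}}\to[0,1]^{d_n}$ whose coordinates belong to $\mathcal F$.*

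*Proof.* Embed $K$ in $Q$. Let $\pi_n$ be the projection on the first $d_n$ coordinates, use maximum norms, and start with $d_1=1$.

Suppose $d_n$ and $f_1,\dots,f_{n-1}$ are chosen. Write $f_{k,n}:=f_k\circ\dots\circ f_{n-1}$, with $f_{n,n}$ the identity. Choose $\varepsilon_n>0$ so that every $f_{k,n}$ with $k\le n$ maps points within $2\varepsilon_n$ of each other to points within $2^{-n}$. Let $U:=\{q\in Q:\operatorname{dist}(\pi_nq,\pi_nK)<\varepsilon_n\}$. By Theorem 2, there is a continuous $r:Q\to U$ that is the identity on $K$. By uniform continuity and density, we can choose $d_{n+1}>d_n$ and $f_n$ with $\|f_n\pi_{n+1}-\pi_nr\|\le\varepsilon_n$ on $Q$.

On $K$ we now have $\|f_{k,n+1}\pi_{n+1}-f_{k,n}\pi_n\|\le2^{-n}$. So $f_{k,n}\pi_n$ converges uniformly on $K$ to a map $e_k$, with

$$\|e_k-f_{k,n}\pi_n\|\le2^{1-n}.$$

The map $e=(e_k)$ is continuous from $K$ to the inverse limit. It is injective because $\|e_k-\pi_k\|\le2^{1-k}$.

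Let $(w^n)$ be in the inverse limit. Since $w^n$ is in the image of $f_n$, it is within $2\varepsilon_n$ of $\pi_nq_n$ for some $q_n\in K$. Then $\|w^k-e_k(q_n)\|\le3\cdot2^{-n}$ for $k\le n$. Hence the compact set $e(K)$ is dense in the inverse limit, and $e$ is a homeomorphism. □

Next we show that signs impose no restriction.

**Lemma 15.** *Let $Z$ be the solution set of a saddle system with no zero row and with $B_i=[0,m_i]$ for $i\in I$. There are a packing-covering pair satisfying Assumption 1 and continuous injective maps $\varphi,\psi$ such that $S=\{(\varphi(x),\psi(y)):(x,y)\in Z\}$.*

*Proof.* By an affine change of each $x_j$, assume $B_j=[0,1]$. Write $a_{ij}=a'_{ij}-a''_{ij}$ with non-negative terms that vanish when $a_{ij}=0$, chosen so that $b_i+\sum_ja''_{ij}>0$. Take $M_j>|c_j|+\sum_im_i(a'_{ij}+a''_{ij})$. The covering problem has variables $x_j,\bar x_j,p_i$, with costs $M_j+c_j$, $M_j$, $m_i$, and rows

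$$\sum_j(a'_{ij}x_j+a''_{ij}\bar x_j)+p_i\ge b_i+\sum_ja''_{ij},\qquad x_j+\bar x_j\ge1.$$

Call the multipliers of these rows $y_i$ and $\eta_j$.

In a CS optimal pair, $y_i\le m_i$ and one of $x_j,\bar x_j$ is positive. Hence

$$\eta_j=\min\Big\{M_j+c_j-\sum_ia'_{ij}y_i,\ M_j-\sum_ia''_{ij}y_i\Big\}>0,$$

and so $\bar x_j=1-x_j$. Row $i$ now reads $F_i+p_i\ge0$, where $F$ refers to the saddle system. If $p_i>0$, then $y_i=m_i$ and this row is tight, so $p_i=[-F_i]_+$.

These formulas define $\varphi(x)=(x,\bar x,p)$ and $\psi(y)=(y,\eta)$, which are feasible for every $(x,y)\in B$. Their complementary slackness conditions are

$$x_j[F_j]_+=(1-x_j)[-F_j]_+=y_i[F_i]_+=(m_i-y_i)[-F_i]_+=0,$$

which say exactly that $(x,y)\in Z$. □

Lemma 10 lets an LP evaluate piecewise linear maps, but at a breakpoint the multipliers are not unique. To control all three optimal sets we evaluate smooth maps instead. We use an infinite version of the sawtooth expansion of the square [18].

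Given numbers $\alpha,\tau,\kappa,C$, the *squaring system* has a column $u\in[0,1]$ of cost $\kappa$, and columns $r_s$ $(s\ge0)$ and $v_s$ $(s\ge1)$ in $[-1,2]$ of cost zero. Abbreviate

$$t_0:=\tau,\qquad t_{s+1}:=2r_s-1,\qquad v_0:=u-\alpha.$$

For each $s\ge0$ there are three rows, with slacks

$$r_s-t_s,\qquad r_s+t_s,\qquad v_s-r_s+\tfrac14-\tfrac14v_{s+1}\tag{3}$$

and respective multipliers $\lambda_s^+,\lambda_s^-,\mu_s\in[0,C4^{-s}]$.

**Lemma 16.** *If $|\tau|\le1$, $0<\alpha+\tau^2<1$ and $0<2\kappa<C$, the squaring system has the unique solution*

$$r_s=|t_s|,\qquad v_s=t_s^2,\qquad\mu_s=\kappa4^{-s},\qquad\lambda_s^\pm=2\mu_s[\pm t_s]_+\qquad(s\ge0).$$

*In particular, $u=\alpha+\tau^2$.*

*Proof.* Call this point $z^*$. Put $\sigma_s:=\lambda_s^++\lambda_s^-$ and $\beta_s:=\lambda_s^+-\lambda_s^-$. All column slacks vanish exactly when

$$\mu_0=\kappa,\qquad\mu_{s+1}=\mu_s/4,\qquad\sigma_s=\mu_s+2\beta_{s+1}.\tag{4}$$

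At $z^*$ we have $|t_s|\le1$, and (4) holds because $2|t_s|=1+t_{s+1}$. The third slack in (3) vanishes because $r_s^2=r_s-\frac14+\frac14t_{s+1}^2$. The first two are non-negative and complementary to $\lambda^\pm_s$. So $z^*$ is a solution. Its column variables are interior to their intervals, and its multipliers are below their upper bounds.

Let $z$ be any solution. Apply Lemma 13 to the set consisting of $u$ and all rows and columns with subscript at most $n$. The right side is $O(4^{-n})$, so both terms of every $\gamma_k(z,z^*)$ vanish. Thus $z_k^*$ minimizes $tF_k(z)$ over $B_k$, and $z_k$ minimizes $tF_k(z^*)$. It follows that:

i) $z$ satisfies (4);

ii) a row with positive multiplier in $z^*$ is tight at $z$;

iii) a row with positive slack at $z^*$ has multiplier zero in $z$.

Let $\rho_s:=r_s-r_s^*$ and $\rho_{-1}:=0$. By ii), $|\rho_s|=2|\rho_{s-1}|$ whenever $t_s^*\ne0$. There is at most one index with $t_s^*=0$, because all later terms equal $\pm1$. Before that index, or throughout if there is none, $\rho_s=0$. From that index on, $|\rho_s|$ doubles at each step and is bounded, so again $\rho_s=0$. Then ii) gives $v_s-v_s^*=(v_{s+1}-v_{s+1}^*)/4$, and boundedness yields $v_s=v_s^*$ for all $s\ge0$.

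By (4), $\mu_s=\mu_s^*$ and $\sigma_s-\sigma_s^*=2(\beta_{s+1}-\beta_{s+1}^*)$. Moreover, $|\beta_s-\beta_s^*|\le|\sigma_s-\sigma_s^*|$. This follows from iii) if $t_s^*\ne0$, and from $\sigma_s^*=\beta_s^*=0$ otherwise. Hence

$$|\sigma_s-\sigma_s^*|\le2^m|\sigma_{s+m}-\sigma_{s+m}^*|=O(2^{-m})$$

for all $m$, and $z=z^*$. □

**Theorem 17.** *For every cell-like compact metric space $K$, there is a packing-covering pair satisfying Assumption 1 for which $S$, $S_P$ and $S_D$ are all homeomorphic to $K$, and every CS optimal solution has exactly one partner.*

*Proof.* Apply Lemma 14 to the polynomials that map a unit cube into $(0,1)$. We evaluate $w^n=f_n(w^{n+1})$ by a finite *layer* of *nodes*. Each node is given by an equation $u=\alpha+\tau^2$, where $\alpha$ and $\tau$ are affine functions of the inputs $w^{n+1}$ and of the nodes already evaluated. We require $|\tau|\le1$ and $0<u<1$ for all inputs in the cube.

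Such a layer exists. If a polynomial $p$ is an affine function of the available quantities, adding the node $\frac12+(\varepsilon p)^2$ for small $\varepsilon>0$ makes $p^2$ one as well. Products follow from $4pq=(p+q)^2-(p-q)^2$. Finally, the coordinates of $w^n$ are nodes with $\tau=0$. We also include a node $\frac12+(w/2)^2$ for each input coordinate $w$.

List all nodes in a sequence, so that each precedes the nodes it reads: layer 1 in reverse order, then layer 2 in reverse order, and so on. Give each node $u$ its own squaring system, with $\alpha$ and $\tau$ now affine functions of later nodes.

We choose the constants along the list. The variable $u$ appears in finitely many rows of earlier systems. Let $L$ be their load on $u$, and let $\Lambda$ bound $|L|$ over the intervals already chosen. Give $u$ the cost $\Lambda+1$ and set $C:=4\Lambda+3$. The result is one saddle system. If all variables outside the system of $u$ are frozen, what remains is a squaring system with $\kappa=\Lambda+1-L$, so $0<2\kappa<C$.

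Let $Z$ be the solution set, which is compact. For $z\in Z$, each $w^{n+1}$ lies in its cube. Applying Lemma 16 to layer $n$ in order of evaluation gives $w^n=f_n(w^{n+1})$. Conversely, a point of the inverse limit determines every node, and hence all of $x$. Lemma 16 then determines a unique $y$ with $(x,y)\in Z$, by recursion along the list, because each $\kappa$ depends only on earlier multipliers. So $z\mapsto(w^n)$ is a continuous bijection from $Z$ onto the inverse limit, and $Z$ is homeomorphic to $K$.

We have seen that $x$ determines $z$. So does $y$, because each system has $\tau=(\lambda_0^+-\lambda_0^-)/(2\mu_0)$, and the extra nodes then reveal $w^n$ for all $n\ge2$. Both projections of $Z$ are thus injective, and Lemma 15 completes the proof. □

## 5 Graphs and Hypergraphs

When $A$ is the edge-vertex incidence matrix of a hypergraph and $b=\mathbf 1$, the feasible solutions of $(P)$ are the fractional vertex covers. Edge sizes two and three behave very differently.

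### 5.1 Graphs

**Theorem 18.** *Let $A$ be the incidence matrix of a countable, locally finite graph without isolated vertices, with $b=\mathbf 1$ and $c>0$. There is $x^\circ\in\{0,\frac12,1\}^J$ such that the segment from $x^\circ$ to any point of $S_P$ lies in $S_P$. Moreover, $S$ and $S_D$ are path connected.*

*Proof.* A *bicover* is a pair $X=(P,R)$ of vertex sets such that $u\in P$ or $v\in R$ for every ordered pair $(u,v)$ of adjacent vertices. Equivalently, it is a vertex cover of the bipartite double, in which both copies of $j$ have cost $c_j$. Call it *stable* if no finite change gives a cheaper bicover. Bicovers form a lattice under the order

$$(P,R)\preceq(P',R')\iff P\subseteq P'\text{ and }R\supseteq R'.$$

For finite $U\subseteq J$, the cost $c_U(X):=c(P\cap U)+c(R\cap U)$ is modular on this lattice.

Among the bicovers that agree with $(J,\varnothing)$ outside $U$, let $X^U$ be the greatest minimizer of $c_U$. If $X$ is stable, then $X\wedge X^U$ agrees with $X$ outside $U$, so $c_U(X\wedge X^U)\ge c_U(X)$. By modularity, $X\vee X^U$ is also a minimizer, and hence $X\preceq X^U$.

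Let $(P^*,R^*)$ be a limit point of $X^U$ as $U$ increases to $J$. It is stable, since by local finiteness a finite improvement would also improve some $X^U$. So it is the greatest stable bicover. Exchanging the two sets reverses the order, so $(R^*,P^*)$ is the least. Therefore

$$R^*\subseteq P\subseteq P^*\quad\text{for every stable }(P,R).\tag{5}$$

For a fractional cover $x\in[0,1]^J$ and $\theta\in(0,1)$, consider the bicover

$$X_\theta(x):=(\{j:x_j>\theta\},\ \{j:x_j\ge1-\theta\}).$$

Suppose $x\in S_P$, so that $x\le\mathbf 1$, and let $y$ be a partner. Placing $y_{uv}$ on both copies of each edge gives a partner of $X_\theta(x)$ in the bipartite double. Indeed, the chosen vertices have $x_j>0$, and $x_u+x_v=1$ implies exactly one of $x_u>\theta$ and $x_v\ge1-\theta$. So $X_\theta(x)$ is stable by Lemma 5.

Conversely, if $X_\theta(x)$ is stable for almost all $\theta$, then $x\in S_P$. To see this, let $x'\in[0,1]^J$ be a feasible finite change of $x$. Integrating the cost difference between $X_\theta(x')$ and $X_\theta(x)$ over $\theta$ gives $2\sum_jc_j(x'_j-x_j)\ge0$. Values above $1$ never help, so Lemma 5 applies.

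By (5), every $x\in S_P$ equals $1$ on $R^*$ and $0$ outside $P^*$. Let $x^\circ$ take these values, and the value $\frac12$ on $P^*\setminus R^*$. For $0<t<1$, the point $x^t:=(1-t)x+tx^\circ$ satisfies

$$X_\theta(x^t)=\begin{cases}(P^*,R^*)&\theta<t/2,\\ X_{(\theta-t/2)/(1-t)}(x)&t/2<\theta<1-t/2,\\ (R^*,P^*)&\theta>1-t/2.\end{cases}$$

All of these are stable, so $x^t\in S_P$. Since $S_P$ is closed, $x^\circ\in S_P$ as well.

Finally, a partner $y'$ of $x^{1/2}$ is a partner of both $x$ and $x^\circ$. Any $(x,y)\in S$ is thus joined by segments in $S$ to $(x,y')$ and then to $(x^\circ,y')$. The partners of $x^\circ$ form a convex set, so $S$ and its projection $S_D$ are path connected. □

### 5.2 Hypergraphs

We first remove weights. Let $A$ be integral with distinct rows, let $b=\mathbf 1$, and let $c$ be integral with $c_j>\max_ia_{ij}$. Take disjoint sets $V_j$ of size $c_j$. Form a hypergraph $\mathcal H$ on their union by including, for each row $i$, all sets with exactly $a_{ij}$ vertices in each $V_j$.

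**Lemma 19.** *The CS optimal fractional covers of $\mathcal H$ with unit costs are exactly the vectors that equal $x_j$ on each $V_j$, for some $x$ that is CS optimal for $(A,\mathbf 1,c)$.*

*Proof.* Let $(\xi,\eta)$ be CS optimal for $\mathcal H$, and suppose $\xi$ is not constant on $V_j$. Let $T\subsetneq V_j$ be the set where it is largest. Each vertex of $T$ has load $1$. A tight edge that meets $T$ contains all of $V_j\setminus T$, since otherwise an exchange of vertices would give an uncovered edge.

Choose an edge $e$ meeting $T$ with $\eta_e>0$. No edge contains all of $V_j$, so $e$ omits some $t\in T$. A vertex of $V_j\setminus T$ lies in $e$ and in every tight edge through $t$. Its load is therefore at least $1+\eta_e$, a contradiction.

For covers that are constant on each $V_j$, summing $\eta$ over the edges from each row gives a partner for $(A,\mathbf 1,c)$. Conversely, spreading $y_i$ uniformly over the edges from row $i$ gives a partner in $\mathcal H$. □

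To bound the degrees we must satisfy Lemma 10 with bounded costs. We do this by spreading each demand over many copies of a variable, and we force the copies to agree by averaging.

**Theorem 20.** *Every cell-like compact metric space $K$ is homeomorphic to the set of CS optimal fractional vertex covers of a countable 3-uniform hypergraph with $b=c=\mathbf 1$ and maximum degree at most $300$.*

*Proof.* We use three kinds of columns, or *gates*. A zero gate owns no row. A gate $u=\mathsf N(v,v')$ owns the row $u+v+v'\ge1$, and a gate $u=\mathsf H(v)$ owns the row $2u+v\ge1$. Each gate will precede its inputs.

An $\mathsf N$ gate of cost $c$ places demand $c$ on each input, and an $\mathsf H$ gate places demand $c/2$. If every cost exceeds the total demand on its gate, Lemma 10 says that $S_P$ consists of the $[0,1]$-valued assignments in which zero gates vanish and

$$\mathsf N(v,v')=[1-v-v']_+,\qquad\mathsf H(v)=(1-v)/2.$$

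*Density.* Consider the functions given by formulas in these gates. They are closed under $1-f$, $f/2$, $\min\{1,f+f'\}$ and $[f-f']_+$. Hence they are closed under maxima and minima, and they include the dyadic constants in $[0,1]$.

If $p_l<q_l$, some function $f(w)=\min\{1,2^m[w_l-\theta]_+\}$ with $\theta$ dyadic has $f(p)=0$ and $f(q)=1$. Then $\max\{\min\{1-f,\alpha\},\min\{f,\beta\}\}$ takes any prescribed dyadic values $\alpha,\beta\in[0,1]$ at $p,q$. The lattice form of the Stone–Weierstrass theorem shows that the family is dense. Choose maps $f_n$ from it by Lemma 14. Using double negation, we may assume that each formula has an $\mathsf N$ gate at its root.

*Means.* The three-gate unit $\mathsf M(v,v'):=\mathsf N(\mathsf H(v),\mathsf H(v'))$ computes $(v+v')/2$. To bear an integer demand $D$, give its gates costs $D+1,D+2,D+2$. It then places demand $(D+2)/2$ on each input.

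*Formulas.* Write each formula as a tree and give its gates cost $5$. Working up from the leaves, replace each original gate $\mathsf N(f,f')$ by $\mathsf N(\mathsf M(f,f),\mathsf M(f',f'))$, using disjoint copies of the subtrees and $D=5$. The function is unchanged. The new units pass on demand $3.5$, and the original $\mathsf H$ gates pass on $2.5$. So the tree can bear demand $4$ at its root, and it places demand at most $4$ on each variable leaf.

*Distribution.* We construct networks $R_p$ with $4^p$ inputs and $2^p$ *ports*. Each port carries the mean of all inputs and can bear demand $4$, and each input receives demand at most $4$. The network $R_0$ is a single input, which is also its port.

For $R_{p+1}$, take four disjoint copies of $R_p$. For each $l\le2^p$, feed their $l$-th ports into $\mathsf M(\mathsf M(\cdot,\cdot),\mathsf M(\cdot,\cdot))$, and use the output as two ports. The two levels reduce the demand from $8$ to $5$ and then to $3.5$, as required.

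*Assembly.* Let $m_1=1$. Given $m_n$, layer $n$ contains $m_n$ disjoint trees for each coordinate of $f_n$. Their roots are the *copies* of that coordinate of $w^n$. Choose $p$ so that $2^p$ is at least the total number of variable leaves in these trees, and set $m_{n+1}:=4^p$. For each coordinate of $w^{n+1}$, feed its $m_{n+1}$ copies into a network $R_p$, and attach each leaf for that coordinate to a separate port.

The layers are finite, so the gates can be listed with each preceding its inputs. Every cost exceeds the total demand on its gate.

For $x\in S_P$, let $\bar w^n$ be the coordinatewise mean of the copies of $w^n$. Every copy of a coordinate of $w^n$ equals the corresponding coordinate of $f_n(\bar w^{n+1})$. Thus the copies agree at every level, $\bar w^n=f_n(\bar w^{n+1})$, and $(\bar w^n)$ determines $x$. Conversely, evaluating the gates at any point of the inverse limit gives an element of $S_P$. So $S_P$ is homeomorphic to $K$.

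All row sums equal $3$, and all costs are integers between $5$ and $10$. Lemma 19 therefore gives a 3-uniform hypergraph with the same primal optimal set, up to repeated coordinates. Each column meets at most three rows, and each row yields at most $10^2$ edges through a given vertex. The degrees are thus at most $300$. □

## 6 Application to Infinite-Horizon Planning

The costs in Example 11 grow with time, and so do the layers in Theorem 20. We show that some growth is necessary for an indecomposable optimal set. Measure the coupling of a finite set $W$ with the rest of the program by

$$\partial(W):=\sum_{(i,j)\in\delta W}a_{ij}g_jh_i.$$

**Theorem 21.** *Under Assumption 1, let the finite sets $W_n$ increase to $I\cup J$.*

*i) If $\partial(W_n)\to0$, then $S=S_P\times S_D$, and this set is convex.*

*ii) If $\sup_n\partial(W_n)<\infty$, then for any $z^0,z^1\in S$ there are non-empty compact convex sets $C_t\subseteq S$, for $t\in[0,1]$, such that $z^0\in C_0$, $z^1\in C_1$ and $t\mapsto C_t$ has a closed graph. Consequently, none of $S$, $S_P$, $S_D$ is an indecomposable continuum with more than one point.*

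*Proof.* For $z,z'\in S$ we have $\gamma_k(z,z')=z'_kF_k(z)+z_kF_k(z')$. If this vanishes for all $k$, then $(x,y')\in S$. If it vanishes for all $k$ and all pairs from a set $T\subseteq S$, then the closed convex hull of $T$ lies in $S$, because $F$ is affine. Lemma 13 gives $\sum_{k\in W_n}\gamma_k(z,z')\le4\partial(W_n)$, which proves i).

For ii), let

$$\Gamma_n:=\{(t,z)\in[0,1]\times Z(W_n):\ z_k=(1-t)z_k^0+tz_k^1\text{ for all }k\notin W_n\}.$$

This set is compact, contains $(0,z^0)$ and $(1,z^1)$, and projects onto $[0,1]$ by (2). For $(t,z),(t',z')\in\Gamma_n$, Lemma 13 gives

$$\sum_{k\in W_n}\gamma_k(z,z')\le4|t-t'|\,\partial(W_n).\tag{6}$$

A subsequence of $\Gamma_n$ converges in the Hausdorff metric to a compact set $\Gamma\subseteq[0,1]\times S$. Each fiber $\Gamma(t)$ is non-empty, and by (6) every $\gamma_k$ vanishes on pairs from the same fiber. So the closed convex hull $C_t$ of $\Gamma(t)$ lies in $S$.

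If $z\notin C_t$, there are a continuous linear functional $\ell$ and a number $\beta$ with $\ell(z)>\beta>\max_{\Gamma(t)}\ell$. By compactness of $\Gamma$, we have $\ell\le\beta$ on $C_{t'}$ for all $t'$ near $t$. Hence the graph is closed.

For a closed interval $T\subseteq[0,1]$, the graph over $T$ is compact and maps onto $T$ with connected fibers. It follows that $C_T:=\bigcup_{t\in T}C_t$ is a continuum.

Let $\pi$ be the identity or one of the two projections, and suppose $K=\pi(S)$ is indecomposable with more than one point. Then $K$ has two points that lie together in no proper subcontinuum [12, Chapter XI]. Choosing $z^0,z^1$ above these points gives $\pi(C_{[0,1]})=K$. Whenever $\pi(C_T)=K$, indecomposability gives the same equality for one of the two halves of $T$. Repeated bisection and compactness yield $\pi(C_t)=K$ for some $t$. So $K$ is convex, and a hyperplane splits it into two proper subcontinua, a contradiction. □

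Consider a planning model satisfying Assumption 1, with a bounded number of rows and columns per period, in which each row involves only its own and adjacent periods. Suppose that $A,b,c$ are bounded and that the non-zero entries of $A$ are bounded away from zero. If $W_n$ consists of the first $n$ periods, then $\partial(W_n)$ is bounded. The optimal set may fail to be convex, as in Example 6 with vertex $j$ in period $|j|$, but it cannot be a bucket handle or a pseudo-arc. Discounting the costs sends $\partial(W_n)$ to zero and restores convexity. We do not know exactly which cell-like spaces occur when $\partial(W_n)$ is bounded.

## References

[1] R. Aharoni and R. Holzman, *Optimal fractional matchings and covers in infinite hypergraphs: Existence and duality*, Graphs and Combinatorics **8** (1992), 11–22.

[2] N. Aronszajn, *Le correspondant topologique de l'unicité dans la théorie des équations différentielles*, Annals of Mathematics **43** (1942), 730–738.

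[3] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Mathematics of Operations Research **26** (2001), 193–205.

[4] M. Boldrin and L. Montrucchio, *On the indeterminacy of capital accumulation paths*, Journal of Economic Theory **40** (1986), 26–39.

[5] K. Borsuk, *Theory of Retracts*, PWN, Warsaw, 1967.

[6] M. Brown, *Some applications of an approximation theorem for inverse limits*, Proceedings of the American Mathematical Society **11** (1960), 478–483.

[7] J. Fearnley, P.W. Goldberg, A. Hollender, and R. Savani, *The complexity of computing KKT solutions of quadratic programs*, Proceedings of the 56th ACM Symposium on Theory of Computing, 2024.

[8] L. Hollom and B. Randall Shaw, *Counterexamples to conjectures on strong maximality and minimality*, Electronic Journal of Combinatorics **33** (2026), no. 2, P2.11.

[9] D.M. Hyman, *On decreasing sequences of compact absolute retracts*, Fundamenta Mathematicae **64** (1969), 91–97.

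[10] R.C. Lacher, *Cell-like mappings and their generalizations*, Bulletin of the American Mathematical Society **83** (1977), 495–552.

[11] A. Medio and B. Raines, *Backward dynamics in economics. The inverse limit approach*, Journal of Economic Dynamics and Control **31** (2007), 1633–1671.

[12] S.B. Nadler, Jr., *Continuum Theory: An Introduction*, Marcel Dekker, New York, 1992.

[13] G.L. Nemhauser and L.E. Trotter, Jr., *Vertex packings: Structural properties and algorithms*, Mathematical Programming **8** (1975), 232–248.

[14] L. Rademacher, A. Toriello, and J.P. Vielma, *On packing and covering polyhedra in infinite dimensions*, Operations Research Letters **44** (2016), 225–230.

[15] H.E. Romeijn, R.L. Smith, and J.C. Bean, *Duality in infinite dimensional linear programming*, Mathematical Programming **53** (1992), 79–97.

[16] S. Smale, *A Vietoris mapping theorem for homotopy*, Proceedings of the American Mathematical Society **8** (1957), 604–610.

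[17] D.M. Topkis, *Minimizing a submodular function on a lattice*, Operations Research **26** (1978), 305–321.

[18] D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Networks **94** (2017), 103–114.
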